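# A Short Proof of Sufficient Descent for Mode Scheduling with Armijo Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wardi, Egerstedt and Hale proposed an algorithm for optimal mode scheduling that switches the modes on a whole set of times and selects the measure of that set by Armijo's rule. We give short, self-contained proofs of its sufficient-descent property and of its convergence. Sufficient descent follows from the classical Hamiltonian increment identity, one use of the mean value theorem, and Gronwall's inequality. Convergence follows from one scalar recursion, which also shows that the optimality gap falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations. As in the original analysis, there are finitely many modes, the trajectories are uniformly bounded, the best mode to insert is piecewise constant in time, and the Armijo parameter is smaller than the level-set parameter. The data need only have Lipschitz first derivatives.

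**Keywords.** Mode scheduling, switched systems, Armijo rule, sufficient descent, increment formula.

## I. Introduction

Consider the switched system

$$\dot x=f(x,v),\qquad x(0)=x_0, \tag{1}$$

on a fixed interval $[0,T]$. The state $x$ lies in $R^n$, and the control $v(t)$ picks one of finitely many modes at each time. The scheduling problem is to choose $v$ so as to minimize

$$J(v):=\int_0^T L(x(t))\,dt. \tag{2}$$

One family of methods for this problem relies on the insertion gradient, the sensitivity of $J$ to a brief insertion of a mode [4], [2], [3]. The method of [2] inserts one mode per iteration. Wardi, Egerstedt and Hale [13], continuing [12], switch the modes at once on a set $S$ where the insertion gradient is nearly minimal, and choose the measure of $S$ by Armijo's rule [1]. Their main result, Proposition 1 of [13], says that the Armijo test is passed whenever that measure is at most a fixed multiple of the optimality gap. Their Proposition 2 deduces convergence.

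The proof in [13] first shows that the cost is twice differentiable in the length of one insertion, with a uniform bound. It then cuts $S$ into short intervals and switches them one after another. An Armijo lemma is applied to each interval, and the drift of the insertion gradient along the intermediate schedules is estimated. Convergence takes two further arguments by contradiction.

This paper proves both propositions with less machinery. Our hypotheses are those used in [13], with less smoothness; they include a uniform bound on the trajectories, which [13] uses without listing it. There are two simplifications.

1) The old and new schedules are compared directly, using the old costate alone. No subdivision, intermediate schedule, second derivative, or differentiation of trajectories with respect to a parameter is needed.

2) Full steps and shortened steps satisfy the same linear recursion for the optimality gap. Summing it gives both convergence assertions of [13], together with an iteration bound.

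The first point rests on a classical idea. The increment identity is due to Rozonoer [10], and its use with a quadratic error bound to justify changing a control on a set of times goes back to Mayne and Polak [8]. Inequality (14) below is an estimate of their type, and we claim no novelty for it. We show that it replaces the entire construction in [13], and we derive it with a single remainder term, bounded by the same Lipschitz inequality that controls the state. Compared with the classical derivations, this is an economy of presentation rather than a new method.

Several later works are related. Li et al. [7] bound the remainder by squared $L^2$ norms, which for mode switches are linear in the measure of $S$ and hence too large here. The exact increment formulas of Pogodaev and Staritsyn [9] have no remainder, but they involve derivatives of the flow. Hale et al. [6] treat a variant in relaxed controls by bounding the second derivative of the cost along segments. Wachsmuth [11] analyzes another Armijo search over sets, based on the maximum principle.

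The second point sharpens an observation from [13], namely that small full steps asymptotically reduce the gap by a fixed factor. We have not found the resulting recursion or iteration bound for this algorithm in the literature. Our treatment of accumulation points is in the spirit of Ekeland's principle [5], which we do not invoke.

Section II fixes the setting. Section III states the algorithm and proves the two propositions, and Section IV illustrates the hypotheses. Two short Gronwall estimates are proved in the appendix.

## II. Problem Formulation and Preliminary Results

Let $V\subset R$ be the finite set of modes, and let $\mu$ denote Lebesgue measure. A *feasible control* is a function $v:[0,T]\to V$ that is constant on each cell of a finite partition of $[0,T]$ into intervals of positive length. It does not matter to which cell a switching time belongs. We write $\mathcal V$ for the set of feasible controls and identify a schedule with its control.

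*Assumption 1:* There is a compact convex set $X\subset R^n$ with the following properties.

(i) For every $v\in\mathcal V$, the solution of (1) exists on $[0,T]$ and remains in $X$.

(ii) The functions $L$ and $f(\cdot,w)$, $w\in V$, are $C^1$ near $X$, and their derivatives are Lipschitz on $X$.

*Remark 1:* Part (ii) is weaker than the $C^2$ hypotheses of [13]. Part (i) is used throughout [13], for instance in its uniform bounds on the cost and on the insertion gradient. It holds, with $X$ a large ball, if $f$ is smooth and grows at most linearly in $x$. Section IV shows that the main result is false if (i) is simply omitted.

### A. The Insertion Gradient

Define the Hamiltonian

$$H(x,p,w):=L(x)+p^\top f(x,w), \tag{3}$$

and let $H_x$ be its gradient in $x$. The costate of a control $v\in\mathcal V$ with state $x$ solves

$$\dot p=-H_x(x,p,v),\qquad p(T)=0. \tag{4}$$

The *insertion gradient* of the mode $w$ at time $s$ is

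$$D_{v,s,w}:=p(s)^\top\big(f(x(s),w)-f(x(s),v(s))\big)=H(x(s),p(s),w)-H(x(s),p(s),v(s)). \tag{5}$$

We use only this formula, and not its interpretation as a derivative. Put

$$D_{v,s}:=\min_{w\in V}D_{v,s,w},\qquad D_v:=\inf_{s\in[0,T]}D_{v,s}.$$

Since $D_{v,s,v(s)}=0$, both quantities are nonpositive. The optimality condition of [13] is $D_v=0$, and we call $|D_v|$ the *optimality gap*.

The function $s\mapsto D_{v,s}$ is continuous on each cell of the partition of $v$. Hence *a constant lower bound on $D_{v,s}$ that holds for almost every $s$ is a lower bound on $D_v$.*

### B. A Lipschitz Inequality

We use Gronwall's inequality in the following form, and also with time reversed. If $r$ is continuous, $a,b\ge0$, and $r(t)\le a+b\int_0^t r$ on $[0,T]$, then $r(t)\le ae^{bT}$ on $[0,T]$.

Equation (4) is affine in $p$, with coefficients bounded on $X\times V$. By Gronwall's inequality, all costates lie in one closed ball $P$. For each mode, the functions $f$, $H$ and $H_x$ are bounded and Lipschitz on $X\times P$. As $V$ is finite, there is $M>0$ such that each $\Phi\in\{f,H,H_x\}$ satisfies

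$$\|\Phi(x,p,w)-\Phi(x',p',w')\|\le M\big(\|x-x'\|+\|p-p'\|+\mathbf 1_{w\ne w'}\big) \tag{6}$$

on $X\times P\times V$. For the rest of the paper,

$$K:=M^2e^{2MT}.$$

## III. Sufficient Descent and Convergence of the Algorithm

Fix $0<\alpha<\eta<1$ and $\beta\in(0,1)$. The restriction $\alpha<\eta$ is that of Proposition 1 in [13], on which the convergence proof there also depends. For $v\in\mathcal V$ with $D_v<0$, let

$$S_{v,\eta}:=\{s\in[0,T]:D_{v,s}\le\eta D_v\}. \tag{7}$$

This set has positive measure, since otherwise Section II-A would give $D_v\ge\eta D_v$. For each $s$, select a mode $w(v,s)$ that minimizes $D_{v,s,w}$. As in [13], we assume the following.

*Assumption 2:* For every $v\in\mathcal V$, the function $w(v,\cdot)$ is piecewise constant with finitely many jumps.

If $S$ is a finite union of intervals, let $v^S$ equal $w(v,\cdot)$ on $S$ and $v$ elsewhere. After an adjustment at finitely many points, $v^S$ is feasible. This is the only role of Assumption 2.

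The algorithm of [13] reads as follows. As there, the trial sets in Step 2 are assumed to be available, and any rule may be used to select them.

*Algorithm 1:*

Step 0: Choose $v_0\in\mathcal V$ and put $k=0$.

Step 1: Terminate if $D_{v_k}=0$.

Step 2: For $j=0,1,\ldots$, try a finite union of intervals $S\subset S_{v_k,\eta}$ with $\mu(S)=\beta^j\mu(S_{v_k,\eta})$, until

$$J(v_k^S)-J(v_k)\le\alpha\,\mu(S)\,D_{v_k}. \tag{8}$$

Step 3: Call the accepted set $S_k$. Put $\lambda_k:=\mu(S_k)$ and $v_{k+1}:=v_k^{S_k}$, increase $k$ by one, and return to Step 1. $\square$

Assumptions 1 and 2 are in force for the rest of this section. We need two comparison lemmas, of which only the first enters the proof of sufficient descent. In both, $v,u\in\mathcal V$ have states $x,y$, respectively, and $\mu\{u\ne v\}\le\lambda$. We write

$$z:=y-x,\qquad \delta:=\|z\|+\mathbf 1_{u\ne v}.$$

*Lemma 1:* We have

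$$\int_0^T\delta\,dt\le e^{MT}\lambda,\qquad \max_{[0,T]}\|z\|\le Me^{MT}\lambda. \tag{9}$$

*Proof:* See Section V. ■

*Lemma 2:* For every $s\in[0,T]$,

$$D_{u,s}\ge\begin{cases}D_{v,s}-4K\lambda&\text{if }u(s)=v(s),\\ -4K\lambda&\text{if }u(s)=w(v,s).\end{cases} \tag{10}$$

*Proof:* See Section V. ■

The next statement is the main result of [13], with an explicit constant.

*Proposition 1:* Let $c:=(\eta-\alpha)/K$. For every $v\in\mathcal V$ with $D_v<0$, and every finite union of intervals $S\subset S_{v,\eta}$ whose measure $\lambda$ is at most $c|D_v|$,

$$J(v^S)-J(v)\le\alpha\lambda D_v. \tag{11}$$

*Proof:* Let $u:=v^S$, and let $p$ be the costate of $v$. By (1), (3) and (4), for almost every $t$,

$$L(y)-L(x)+\frac{d}{dt}\big(p^\top z\big)=H(y,p,u)-H(x,p,v)-H_x(x,p,v)^\top z. \tag{12}$$

By the mean value theorem, $H(y,p,u)=H(x,p,u)+H_x(\xi,p,u)^\top z$ for some $\xi$ on the segment from $x(t)$ to $y(t)$. By (5) and (6), the right-hand side of (12) is therefore

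$$D_{v,t,u(t)}+\big(H_x(\xi,p,u)-H_x(x,p,v)\big)^\top z\ \le\ D_{v,t,u(t)}+M\delta\|z\|. \tag{13}$$

Integrate over $[0,T]$. The boundary terms vanish because $z(0)=0$ and $p(T)=0$, so Lemma 1 gives

$$J(u)-J(v)\le\int_0^T D_{v,t,u(t)}\,dt+K\lambda^2. \tag{14}$$

Up to finitely many points, the integrand is zero off $S$ and at most $\eta D_v$ on $S$. Since $K\lambda\le(\eta-\alpha)|D_v|$, we conclude that

$$J(u)-J(v)\le\eta\lambda D_v-(\eta-\alpha)\lambda D_v=\alpha\lambda D_v.\qquad ■$$

*Remark 2:* The argument of [13] has to work around the jumps of the insertion gradient at switching times. Here that gradient is only integrated, so its jumps and the number of components of $S$ are irrelevant.

Proposition 1 shows that the search in Step 2 terminates. The costs $J(v_k)$ decrease by (8), and they are bounded below because $L$ is bounded on $X$. For an infinite run, put

$$d_k:=|D_{v_k}|,\qquad \Delta_k:=J(v_k)-\lim_{i\to\infty}J(v_i),\qquad C:=4K+\frac1{\beta c}.$$

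Note that $\Delta_k\to0$. Parts 1 and 2 below form Proposition 2 of [13].

*Proposition 2:* Every infinite sequence $\{v_k\}$ generated by Algorithm 1 has the following properties.

1) $\limsup_{k\to\infty}D_{v_k}=0$.

2) If $v\in\mathcal V$ is an $L^1$ accumulation point of $\{v_k\}$, then $D_v=0$.

3) For every $\epsilon>0$, we have $|D_{v_\ell}|<\epsilon$ for some index

$$\ell\le\frac1{1-\eta}\Big(\frac{d_0}{\epsilon}+\frac{C\Delta_0}{\alpha\epsilon^2}\Big).$$

*Proof:* We claim that, for every $k$,

$$d_{k+1}\le\eta d_k+C\lambda_k. \tag{15}$$

Apply Lemma 2 to $v_k$ and $u=v_{k+1}$. For almost every $s$, the quantity $D_{v_{k+1},s}$ is at least $-4K\lambda_k$ if $s\in S_k$, and at least $D_{v_k,s}-4K\lambda_k$ if $s\notin S_k$. There are two cases.

- If the first trial was accepted, then $S_k$ is $S_{v_k,\eta}$ up to a null set. Hence $D_{v_k,s}\ge-\eta d_k$ almost everywhere off $S_k$, and $d_{k+1}\le\eta d_k+4K\lambda_k$.
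- Otherwise a set of measure $\lambda_k/\beta$ was rejected, so $\lambda_k/\beta>c\,d_k$ by Proposition 1. Hence $d_{k+1}\le d_k+4K\lambda_k\le C\lambda_k$.

This proves (15).

Now fix $\epsilon>0$ and indices $m\le\ell$, and suppose that $d_k\ge\epsilon$ for $m\le k<\ell$. Summing (8) over these $k$ gives

$$\sum_{k=m}^{\ell-1}\lambda_k\le\frac{\Delta_m}{\alpha\epsilon}. \tag{16}$$

Summing (15), written as $(1-\eta)d_k\le d_k-d_{k+1}+C\lambda_k$, then gives

$$(1-\eta)\,\epsilon\,(\ell-m)\le d_m+\frac{C\Delta_m}{\alpha\epsilon}. \tag{17}$$

Thus $\ell$ cannot be arbitrarily large. There is a first index $\ell\ge m$ with $d_\ell<\epsilon$, and it satisfies (16) and (17). Since $m$ and $\epsilon$ are arbitrary, part 1 follows. Taking $m=0$ gives part 3.

For part 2, note that $L^1$ convergence of a subsequence to $v$ implies $\mu\{v_k\ne v\}\to0$ along it, because $V$ is finite. Given $\epsilon>0$, choose $m$ with $\mu\{v_m\ne v\}\le\epsilon$ and $\Delta_m\le\alpha\epsilon^2$, and take $\ell$ as above. By (16), $\mu\{v_\ell\ne v\}\le2\epsilon$. Outside this set, Lemma 2 gives

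$$D_{v,s}\ge D_{v_\ell,s}-8K\epsilon\ge-(1+8K)\epsilon.$$

Letting $\epsilon\to0$ shows that $\{s:D_{v,s}<-\gamma\}$ is a null set for every $\gamma>0$. Hence $D_v=0$. ■

## IV. Examples

The double-tank system simulated in [13] has $V=\{1,2\}$, $x_0=(2,2)$, and

$$\dot x_1=v-\sqrt{x_1},\qquad \dot x_2=\sqrt{x_1}-\sqrt{x_2},\qquad L(x)=2(x_2-3)^2.$$

The square $X=[1,4]^2$ is invariant under both modes, and the data are smooth near it. Assumption 1 therefore holds, although the vector fields are not globally $C^2$.

Our second example shows that smoothness with bounded second derivatives cannot replace Assumption 1(i). Take

$$V=\{0,1\},\qquad f(x,v)=vx^2,\qquad L(x)=x,\qquad x_0=1,\qquad T=2.$$

Here (i) fails, since the control $v\equiv1$ sends the state to infinity at $t=1$. We show that (11) fails even for controls whose trajectories exist on $[0,T]$.

For $0<\epsilon<1/2$, let $v=1$ on $[0,1-\epsilon)$ and $v=0$ afterwards. The state equals $1/(1-t)$ until time $1-\epsilon$ and then stays at $1/\epsilon$, so $J(v)=O(1/\epsilon)$. Equations (1) and (4) give $\frac{d}{dt}(px^2)=-x^2$, and therefore

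$$D_{v,s,w}=(w-v(s))\,G(s),\qquad G(s):=\int_s^2x^2\,dt.$$

It follows that $D_v=-G(0)\le-\epsilon^{-2}$, while $G(0)-G(1/2)=1$.

Fix any $c>0$. For small $\epsilon$, the set $S=[0,1/2)$ lies in $S_{v,\eta}$ and has measure at most $c|D_v|$. Inequality (11) would require the cost to fall by at least $\alpha/(2\epsilon^2)$. But the trajectory of $v^S$ exists and is positive, so the cost falls by less than $J(v)=O(1/\epsilon)$. Thus no constant $c$ works.

## V. Appendix

*Proof of Lemma 1.* Put $r(t):=\int_0^t\delta$. By (1) and (6), $\|\dot z\|\le M\delta$ almost everywhere, so $\|z\|\le Mr$. The definition of $\delta$ then gives $r(t)\le\lambda+M\int_0^t r$. By Gronwall's inequality, $r\le e^{MT}\lambda$, and both bounds in (9) follow. ■

*Proof of Lemma 2.* Let $p$ and $q$ be the costates of $v$ and $u$. By (4), (6) and Lemma 1,

$$\|q(t)-p(t)\|\le Me^{MT}\lambda+M\int_t^T\|q-p\|,$$

so $\|q-p\|\le Me^{2MT}\lambda$ by Gronwall's inequality. Together with (6) and (9), this gives

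$$|H(y,q,w)-H(x,p,w)|\le2K\lambda$$

at all times and for all modes $w$. Hence, at time $s$,

$$D_{u,s}=\min_{w}H(y,q,w)-H(y,q,u(s))\ \ge\ \min_{w}H(x,p,w)-H(x,p,u(s))-4K\lambda.$$

The last difference of Hamiltonians equals $D_{v,s}$ if $u(s)=v(s)$, and it is zero if $u(s)=w(v,s)$. ■
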